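\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\wn}{\omega_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Elementary Proofs of the Recovery Theorems\\ for Tensor Dynamical Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chung, Huang and Wang showed that a tensor evolving under the t-product is determined by its space--time samples exactly when certain sensing vectors form frames for the aggregated eigenspaces of the dynamics, provided that the time horizon is long enough. They deduced a sufficient sampling rate for Bernoulli masks. Their proofs invert a Vandermonde system and invoke the matrix Chernoff inequality, whose standard proof rests on Lieb's concavity theorem.

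We give short, self-contained proofs of both results at full strength. The frame characterization is a finite-horizon form of the classical Hautus test. It follows from one descending induction, which also covers Jordan blocks. For Bernoulli masks, we prove the required Chernoff bound by the scalar size-bias argument. The only extra step for matrices is an entrywise comparison of two nonnegative matrices. The deepest fact of linear algebra that we use is the spectral theorem for Hermitian matrices.
\end{abstract}

\section{Introduction}

A few sensors can determine a large signal if the signal evolves by a known law and the sensors are read repeatedly. Dynamical sampling \cite{ACMT} studies which sensor locations, and how many readings, are enough. When each state is a three-way array, the t-product \cite{KM} gives a model of evolution that respects the array structure.

Fix $\Acal\in\C^{m\times m\times n}$, a mask $\Omega\subseteq[m]\times[p]\times[n]$ and a horizon $T$. A state $\Xcal\in\C^{m\times p\times n}$ produces the data
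\begin{equation}\label{eq:data}
\Psi_\Xcal=\bigl([\Acal^t*\Xcal]_{i,j,k}\bigr)_{(i,j,k)\in\Omega,\ 0\le t<T},
\end{equation}
where $*$ is the t-product. \emph{Unique recovery} means that the linear map $\Xcal\mapsto\Psi_\Xcal$ is injective. The main theorem of Chung, Huang and Wang \cite[Theorem~3.6]{CHW} characterizes unique recovery by frame conditions, one for each lateral slice and each eigenvalue. Its probabilistic companion \cite[Theorem~4.2]{CHW} gives lower frame bounds for a random mask.

We prove these theorems in two stages. First, we show that recovery fails exactly when an eigenvector of the dynamics vanishes on $\Omega$. The entries of an eigenvector are, up to a constant, its inner products with the sensing vectors, so this is already the frame characterization. There is no need to expand the samples of a general state into spectral components.

Second, we bound the smallest eigenvalue of a random Gram matrix $G$ by asking how $e^{-\theta G}$ changes when one more sensor is switched on. A sensor contributes a matrix of rank one. In a basis adapted to it, the two exponents to be compared have nonnegative off-diagonal entries, and the power series of the exponential settles the question.

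\subsection{Related work}

\medskip\noindent
\textbf{Dynamical sampling and observability.}
The finite-dimensional frame characterization for matrix dynamics is due to Aldroubi, Cabrelli, Molter and Tang \cite{ACMT}. Cabrelli, Molter, Paternostro and Philipp \cite[Theorem~4.1]{CMPP} gave a form that involves only eigenspaces, even when there are Jordan blocks. In control theory the same criterion is the Popov--Belevitch--Hautus test \cite{Hautus}; see \cite{DMM} for the dictionary between the two subjects. Our eigenvector criterion is that test. To prove it, we apply the linear factors of an annihilating polynomial one at a time, a device familiar from Axler's proof that eigenvalues exist \cite{Axler}.

\medskip\noindent
\textbf{Tensor-valued systems.}
Rank conditions of Hautus type for t-product systems appear in \cite{Mao}. The aggregated eigenspaces, the sensing vectors and the recovery theorems considered here come from \cite{CHW}. The deterministic proofs there expand every sample in powers of the eigenvalues and solve a Vandermonde system, which becomes confluent in the Jordan case.

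\medskip\noindent
\textbf{Matrix concentration.}
The randomized theorem in \cite{CHW} quotes Tropp's matrix Chernoff inequality \cite{Tropp12}, which is proved from Lieb's concavity theorem. Earlier bounds of this kind use the Golden--Thompson inequality \cite{AW,Oliveira}. The most elementary earlier route we know that reaches the required constant is that of Mackey, Jordan, Chen, Farrell and Tropp \cite[Theorem~4.1]{MJCFT}. It controls the derivative of the trace moment generating function through an exchangeable pair, its conditional variance, and a mean value trace inequality derived from the generalized Klein inequality. We keep the trace moment generating function of \cite{AW} and the idea of differentiating it, and need none of these other tools.

\medskip\noindent
\textbf{Size biasing and rank-one perturbations.}
For scalar sums, the differential inequality that we use is known from Janson \cite{Janson} and from the theory of size-bias couplings \cite{GG,AB}. Passing to a basis with nonnegative off-diagonal entries is a known way to treat the rank-one case of the Bessis--Moussa--Villani conjecture; see Katsnelson \cite{Katsnelson}. Our Lemma~\ref{lem:compare} can also be deduced from Stahl's solution of that conjecture \cite{Stahl}. The work closest in spirit to our second stage is \cite{Tropp25}, where Tropp combines Stein's method with the full theorem of Stahl to compare randomly weighted sums with Gaussian matrices. We have not seen the elementary rank-one comparison used to prove a matrix Chernoff bound.

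\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:det} contains \cite[Theorem~3.6]{CHW}. Its proof uses no Vandermonde matrix, no spectral expansion of the samples and no invariant-subspace argument.

\item Theorem~\ref{thm:rand} contains \cite[Theorem~4.2]{CHW}. The concentration inequality behind it is proved here in two short steps, Lemma~\ref{lem:compare} and Proposition~\ref{prop:tail}. This is the largest simplification relative to earlier arguments.

\item Theorem~\ref{thm:jordan} is the Jordan extension \cite[Theorem~A.1]{CHW}. It follows from the same induction as Theorem~\ref{thm:det}, with repeated factors.
\end{itemize}

None of the proofs relies on a cited result. The short-horizon factorization and the stability estimates in \cite{CHW} are separate statements, which we neither use nor revisit.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:det} and~\ref{sec:rand} state and discuss the deterministic and randomized results. After the conclusion in Section~\ref{sec:conclusion}, Section~\ref{sec:proofs} gives the proofs. Appendix~\ref{app:jordan} treats Jordan blocks.

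\section{Preliminaries and notation}\label{sec:prelim}

We mostly follow the notation of \cite{CHW}; Table~\ref{tab:notation} lists the recurring symbols. We write $[n]=\{1,\dots,n\}$, $\wn=e^{2\pi\mathrm{i}/n}$ and $\langle x,y\rangle=x^*y$, and $e_i$ is the $i$th standard basis vector of $\C^m$. A finite family is a \emph{frame} for a finite-dimensional space if it spans that space, that is, if only the zero vector of the space is orthogonal to all its members.

\begin{table}[ht]
\centering\small
\caption{Recurring symbols.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\Omega_j$ & Sensors in lateral slice $j$, namely $\{(i,k):(i,j,k)\in\Omega\}$\\
$L$ & One step of the dynamics, $L\Zcal=\Acal*\Zcal$\\
$\Lambda$ & Set of all eigenvalues of the Fourier slices of $\Acal$\\
$\Ical_\lambda$ & Indices of the Fourier slices that have the eigenvalue $\lambda$\\
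$H_\lambda,\ d_\lambda$ & Aggregated eigenspace and its dimension, see \eqref{eq:H}\\
$V_\lambda^{(i,k)},\ \mathbf v_\lambda^{(i,k)}$ & Sensing vector and its coordinate form, see \eqref{eq:V} and \eqref{eq:v}\\
$G_\lambda^j,\ \Sigma_\lambda$ & Gram matrices of the sampled and the full mask, see \eqref{eq:gram}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The t-product in the Fourier domain}

The t-product is circular convolution of frontal slices:
\[
[\Acal*\Zcal]_{:,:,k}=\sum_{l=1}^n[\Acal]_{:,:,k-l+1}\,[\Zcal]_{:,:,l},
\]
with third indices read modulo $n$. Let $L$ be the linear operator $\Zcal\mapsto\Acal*\Zcal$ on $\C^{m\times p\times n}$, so that $\Acal^t*\Xcal=L^t\Xcal$. An \emph{eigentensor} is a nonzero $\Ycal$ with $L\Ycal=\lambda\Ycal$ for some $\lambda\in\C$.

The Fourier transform in the third index and its inverse are
\[
[\widehat\Zcal]_{:,:,s}=\sum_{k=1}^n\wn^{-(s-1)(k-1)}[\Zcal]_{:,:,k},
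\qquad
[\Zcal]_{:,:,k}=\frac1n\sum_{s=1}^n\wn^{(s-1)(k-1)}[\widehat\Zcal]_{:,:,s}.
\]
Since the transform turns convolution into multiplication,
\begin{equation}\label{eq:fourier}
[\widehat{L\Zcal}]_{:,:,s}=[\widehat\Acal]_{:,:,s}\,[\widehat\Zcal]_{:,:,s},\qquad s\in[n].
\end{equation}

\subsection{Aggregated eigenspaces and sensing vectors}

Outside Appendix~\ref{app:jordan} we assume, as \cite{CHW} does, that
\begin{equation}\label{eq:diag}
[\widehat\Acal]_{:,:,s}=U_sD_sU_s^{-1},\qquad s\in[n],
\end{equation}
with $U_s$ invertible and $D_s$ diagonal. Let $\Lambda$ be the set of numbers that are eigenvalues of at least one of these slices. For $\lambda\in\Lambda$, let $\Ical_\lambda$ be the set of $s$ for which $\lambda$ is an eigenvalue of slice $s$. Let $P_{\lambda,s}$ be the orthogonal projection onto the coordinate subspace $\ker(D_s-\lambda I)$, and let $m_{\lambda,s}$ be its rank. The \emph{aggregated eigenspace} and its dimension are
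\begin{equation}\label{eq:H}
H_\lambda=\bigoplus_{s\in\Ical_\lambda}\ran(P_{\lambda,s}),
\qquad d_\lambda=\sum_{s\in\Ical_\lambda}m_{\lambda,s}.
\end{equation}
The \emph{sensing vector} of a location $(i,k)\in[m]\times[n]$ is
\begin{equation}\label{eq:V}
V_\lambda^{(i,k)}=\bigoplus_{s\in\Ical_\lambda}\wn^{-(s-1)(k-1)}P_{\lambda,s}U_s^*e_i\in H_\lambda .
\end{equation}

\section{Deterministic identifiability: eigentensors and frame conditions}\label{sec:det}

The equivalence of (i) and (iii) below is \cite[Theorem~3.6]{CHW}. Condition (ii) is the Hautus test, and it links the other two.

\begin{theorem}\label{thm:det}
Assume \eqref{eq:diag} and $T\ge|\Lambda|$. For every mask $\Omega$, the following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every $\Xcal\in\C^{m\times p\times n}$ is uniquely determined by $\Psi_\Xcal$.
\item No eigentensor vanishes on $\Omega$.
\item For all $j\in[p]$ and $\lambda\in\Lambda$, the family $\{V_\lambda^{(i,k)}:(i,k)\in\Omega_j\}$ is a frame for $H_\lambda$.
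\end{enumerate}
\end{theorem}

Condition (ii) explains why Fourier slices with a common eigenvalue must be treated together. Eigentensors coming from those slices can be added, and their sum may vanish on $\Omega$ although no summand does.

\begin{remark}[Comparison with the usual proof of the Hautus test]
The shortest earlier route from {\rm(ii)} to {\rm(i)} that we know is the textbook one. It extends the vanishing of the samples beyond the horizon, concludes that the unobservable states form an invariant subspace, and finds an eigenvector of the restricted operator. Our proof replaces these three steps by one induction that uses only samples within the horizon. The saving over that route is modest, and the criterion is the same.
\end{remark}

\section{Random sampling via entrywise comparison}\label{sec:rand}

\subsection{Bernoulli masks and the recovery guarantee}

Let $\delta_{i,j,k}$ be independent Bernoulli variables with mean $\alpha\in(0,1]$, and let $\Omega$ be the set where $\delta_{i,j,k}=1$. Let $U_{\lambda,s}$ consist of the columns of $U_s$ that belong to $\lambda$, and put
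\begin{equation}\label{eq:v}
\mathbf v_\lambda^{(i,k)}=\frac1n\bigoplus_{s\in\Ical_\lambda}\wn^{-(s-1)(k-1)}U_{\lambda,s}^*e_i\in\C^{d_\lambda}.
\end{equation}
Deleting the coordinates annihilated by the $P_{\lambda,s}$ identifies $H_\lambda$ with $\C^{d_\lambda}$ and $V_\lambda^{(i,k)}$ with $n\mathbf v_\lambda^{(i,k)}$. Define
\begin{equation}\label{eq:gram}
G_\lambda^j=n\sum_{i,k}\delta_{i,j,k}\,\mathbf v_\lambda^{(i,k)}\bigl(\mathbf v_\lambda^{(i,k)}\bigr)^*,
\qquad
\Sigma_\lambda=n\sum_{i,k}\mathbf v_\lambda^{(i,k)}\bigl(\mathbf v_\lambda^{(i,k)}\bigr)^*,
\end{equation}
with sums over $[m]\times[n]$. Condition (iii) of Theorem~\ref{thm:det} says that every $G_\lambda^j$ is positive definite. The full mask trivially satisfies (ii), so every $\Sigma_\lambda$ is positive definite. The parameters of the guarantee are the positive numbers
\[
\gamma_{\lambda,\min}=\lambda_{\min}(\Sigma_\lambda),\qquad
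R_\lambda=n\max_{i,k}\norm{\mathbf v_\lambda^{(i,k)}}_2^2,\qquad
\mu_\lambda=\max_{s\in\Ical_\lambda,\ i\in[m]}\frac{m}{m_{\lambda,s}}\norm{U_{\lambda,s}^*e_i}_2^2 .
\]

\begin{theorem}\label{thm:rand}
Assume \eqref{eq:diag} and $T\ge|\Lambda|$. Fix $\eta,\varepsilon\in(0,1)$ and suppose that
\begin{equation}\label{eq:rate}
\alpha\ge\max_{\lambda\in\Lambda}\frac{2R_\lambda}{\eta^2\gamma_{\lambda,\min}}
\log\frac{d_\lambda\,p\,|\Lambda|}{\varepsilon}.
\end{equation}
Then, outside an event of probability at most $\varepsilon$,
\[
\lambda_{\min}(G_\lambda^j)\ge(1-\eta)\alpha\gamma_{\lambda,\min}
\qquad\text{for all } j\in[p],\ \lambda\in\Lambda,
\]
and every $\Xcal$ is uniquely determined by $\Psi_\Xcal$. The same conclusion holds if $R_\lambda$ is replaced by $\mu_\lambda d_\lambda/(mn)$ in \eqref{eq:rate}.
\end{theorem}

This is \cite[Theorem~4.2]{CHW} with the constant $2$ in place of $3$. The smaller constant can also be obtained from \cite{Tropp12} or \cite{MJCFT}. We state it to show that the elementary proof loses nothing.

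\subsection{A rank-one comparison and the lower tail}

For real numbers, adding $c$ to an exponent multiplies the exponential by $e^c$. The next lemma is the substitute that we need for matrices.

\begin{lemma}\label{lem:compare}
If $B\in\C^{d\times d}$ is Hermitian, $w\in\C^d$ and $c\ge0$, then
\[
w^*e^{B+cww^*}w\le e^{c\norm{w}_2^2}\;w^*e^{B}w .
\]
\end{lemma}

The lemma compares the two exponentials only in the direction $w$ of the perturbation. That is enough, because each summand $ww^*$ of a Gram matrix $G$ enters the derivative of $\tr e^{-\theta G}$ through the number $w^*e^{-\theta G}w$. The scalar size-bias argument then gives the following bound.

\begin{proposition}\label{prop:tail}
Let $R,\gamma>0$, and let $w_1,\dots,w_N\in\C^d$ satisfy $\norm{w_a}_2^2\le R$ and $\sum_aw_aw_a^*\succeq\gamma I$. Put $G=\sum_a\delta_aw_aw_a^*$, where the $\delta_a$ are independent Bernoulli variables with mean $\alpha$. Then, for $\eta\in(0,1)$,
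\[
\mathbb P\bigl\{\lambda_{\min}(G)\le(1-\eta)\alpha\gamma\bigr\}
\le d\exp\Bigl(-\frac{\eta^2\alpha\gamma}{2R}\Bigr).
\]
\end{proposition}

The proof uses the fact that the summands have rank one, as they do in \eqref{eq:gram}. It is not a proof of the general inequality in \cite{Tropp12}.

\section{Conclusion}\label{sec:conclusion}

The recovery theorems of \cite{CHW} follow from two elementary facts. A product of at most $T$ linear factors annihilates the dynamics, so an unobservable state yields an eigentensor that vanishes on the mask. The exponential preserves entrywise order between nonnegative matrices, so the scalar lower-tail argument applies to the Gram matrices of a Bernoulli mask. Neither fact needs the slices to be diagonalizable, and Appendix~\ref{app:jordan} removes that assumption.

\section{Proofs of the main results}\label{sec:proofs}

We prove the deterministic theorem first. The comparison lemma and the tail bound do not depend on it, and the randomized theorem combines the two parts.

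\subsection{Proof of Theorem \ref{thm:det}}\label{sec:proofdet}

(i)$\Rightarrow$(ii). If an eigentensor $\Ycal$ vanishes on $\Omega$, then so does every $L^t\Ycal=\lambda^t\Ycal$. Thus $\Ycal$ and $0$ have the same samples.

\medskip\noindent
(ii)$\Rightarrow$(i). List $\Lambda$ as $\lambda_1,\dots,\lambda_q$, so that $q\le T$. Since $\prod_r(D_s-\lambda_rI)=0$ for every $s$, equations \eqref{eq:fourier} and \eqref{eq:diag} give
\begin{equation}\label{eq:annihilate}
(L-\lambda_q)\cdots(L-\lambda_1)=0 .
\end{equation}
Suppose that $\Psi_\Xcal=0$, and set $\Ycal_0=\Xcal$ and $\Ycal_r=(L-\lambda_r)\Ycal_{r-1}$ for $1\le r\le q$. For $r<q$, the tensor $\Ycal_r$ is a linear combination of $\Xcal,L\Xcal,\dots,L^r\Xcal$, so it vanishes on $\Omega$. If $\Ycal_{r+1}=0$, then $L\Ycal_r=\lambda_{r+1}\Ycal_r$, and (ii) forces $\Ycal_r=0$. We have $\Ycal_q=0$ by \eqref{eq:annihilate}, so descending induction gives $\Xcal=\Ycal_0=0$.

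\medskip\noindent
(ii)$\Leftrightarrow$(iii). Write $[\widehat\Ycal]_{:,j,s}=U_sb_{j,s}$. By \eqref{eq:fourier}, the equation $L\Ycal=\lambda\Ycal$ means that $D_sb_{j,s}=\lambda b_{j,s}$ for all $j$ and $s$. It has nonzero solutions only for $\lambda\in\Lambda$. In that case its solutions correspond, linearly and bijectively, to arbitrary choices of the $p$ vectors $b_j=\bigoplus_{s\in\Ical_\lambda}b_{j,s}\in H_\lambda$. Fourier inversion gives
\begin{equation}\label{eq:entries}
n[\Ycal]_{i,j,k}=\sum_{s\in\Ical_\lambda}\wn^{(s-1)(k-1)}e_i^*U_sP_{\lambda,s}b_{j,s}
=\bigl\langle V_\lambda^{(i,k)},b_j\bigr\rangle .
\end{equation}
So a nonzero solution vanishing on $\Omega$ exists exactly when, for some $j$, a nonzero vector of $H_\lambda$ is orthogonal to all $V_\lambda^{(i,k)}$ with $(i,k)\in\Omega_j$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

The case $w=0$ is trivial, and by rescaling $w$ and $c$ we may assume $\norm w_2=1$. Complete $w$ to an orthonormal basis $w,u_2,\dots,u_d$ by eigenvectors of the compression of $B$ to $w^\perp$. Multiply each $u_l$ by a scalar of modulus one so that $w^*Bu_l\ge0$. In this basis the off-diagonal entries of $B$ are nonnegative in the first row and column, and zero elsewhere. Adding a real multiple $\beta I$ of the identity to $B$ multiplies both sides of the claim by $e^\beta$, so we may assume that the diagonal of $B$ is nonnegative too.

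The matrix $ww^*$ is now $\operatorname{diag}(1,0,\dots,0)$, and therefore
\[
0\le B+cww^*\le B+cI\qquad\text{entrywise}.
\]
These inequalities pass to all powers, and hence to the exponential series. The $(1,1)$ entries give $w^*e^{B+cww^*}w\le w^*e^{B+cI}w=e^c\,w^*e^Bw$. \qed

\subsection{Proof of Proposition \ref{prop:tail}}

Dividing each $w_a$ by $\sqrt R$ and $\gamma$ by $R$, we may assume $R=1$. For $\theta\ge0$ put $f(\theta)=\E\tr e^{-\theta G}$. The expectation is a finite sum, so $f$ is smooth and positive, and $f(0)=d$.

Let $G_a=G+(1-\delta_a)w_aw_a^*$ be the Gram matrix with sensor $a$ switched on. It is independent of $\delta_a$, and it equals $G$ when $\delta_a=1$. Hence
\begin{equation}\label{eq:ode}
\begin{aligned}
-f'(\theta)=\sum_a\E\bigl[\delta_a\,w_a^*e^{-\theta G}w_a\bigr]
&=\alpha\sum_a\E\bigl[w_a^*e^{-\theta G_a}w_a\bigr]\\
&\ge\alpha e^{-\theta}\sum_a\E\bigl[w_a^*e^{-\theta G}w_a\bigr]
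\ \ge\ \alpha\gamma e^{-\theta}f(\theta).
\end{aligned}
\end{equation}
The first inequality is Lemma~\ref{lem:compare} with $B=-\theta G_a$, $w=w_a$ and $c=\theta(1-\delta_a)$. For the second, expand in an orthonormal eigenbasis of $G$ and use $\sum_a|\langle u,w_a\rangle|^2\ge\gamma$ for each basis vector $u$.

Since $e^{-\theta}\ge1-\theta$, we obtain $(\log f)'(\theta)\le-\alpha\gamma(1-\theta)$, and so $f(\eta)\le d\,e^{-\alpha\gamma(\eta-\eta^2/2)}$. If $\lambda_{\min}(G)\le(1-\eta)\alpha\gamma$, then $\tr e^{-\eta G}\ge e^{-\eta(1-\eta)\alpha\gamma}$. By Markov's inequality, this event has probability at most
\[
e^{\eta(1-\eta)\alpha\gamma}f(\eta)\le d\,e^{-\eta^2\alpha\gamma/2},
\]
as claimed. \qed

\begin{remark}
Integrating \eqref{eq:ode} exactly gives $f(\theta)\le d\exp(-\alpha\gamma(1-e^{-\theta}))$ when $R=1$. Markov's inequality at $\theta=-\log(1-\eta)$ then yields, after undoing the scaling, the tail bound $d\bigl(e^{-\eta}/(1-\eta)^{1-\eta}\bigr)^{\alpha\gamma/R}$. This is exactly the estimate that \cite{CHW} takes from \cite{Tropp12}.
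\end{remark}

\subsection{Proof of Theorem \ref{thm:rand}}

Fix $j$ and $\lambda$, and apply Proposition~\ref{prop:tail} to the vectors $\sqrt n\,\mathbf v_\lambda^{(i,k)}$, with $d=d_\lambda$, $R=R_\lambda$ and $\gamma=\gamma_{\lambda,\min}$. By \eqref{eq:rate}, the stated bound on $\lambda_{\min}(G_\lambda^j)$ fails with probability at most $\varepsilon/(p|\Lambda|)$. So all $p|\Lambda|$ bounds hold together with probability at least $1-\varepsilon$. On that event every $G_\lambda^j$ is positive definite, and Theorem~\ref{thm:det} gives unique recovery. The last assertion follows from
\[
R_\lambda=\frac1n\max_{i\in[m]}\sum_{s\in\Ical_\lambda}\norm{U_{\lambda,s}^*e_i}_2^2
\le\frac1n\sum_{s\in\Ical_\lambda}\frac{\mu_\lambda m_{\lambda,s}}{m}
=\frac{\mu_\lambda d_\lambda}{mn},
\]
which shows that the modified hypothesis implies \eqref{eq:rate}. \qed

\begin{thebibliography}{99}\small

\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

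\bibitem{ACMT} A.~Aldroubi, C.~Cabrelli, U.~Molter, and S.~Tang. Dynamical sampling. \emph{Appl. Comput. Harmon. Anal.}, 42:378--401, 2017. arXiv:1409.8333.

\bibitem{AB} R.~Arratia and P.~Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. \emph{Probab. Theory Related Fields}, 162:411--429, 2015. arXiv:1306.0157.

\bibitem{Axler} S.~Axler. Down with determinants! \emph{Amer. Math. Monthly}, 102:139--154, 1995.

\bibitem{CMPP} C.~Cabrelli, U.~Molter, V.~Paternostro, and F.~Philipp. Dynamical sampling on finite index sets. \emph{J. Anal. Math.}, 140:637--667, 2020. arXiv:1702.03384.

\bibitem{CHW} S.-Y.~Chung, L.~Huang, and Y.~Wang. Dynamics-aware sampling and recovery for tensor-valued dynamical systems. arXiv:2610.34621, 2026.

\bibitem{DMM} R.~D\'iaz Mart\'in, I.~Medri, and U.~Molter. Dynamical sampling: a view from control theory. arXiv:2003.01488, 2020.

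\bibitem{GG} S.~Ghosh and L.~Goldstein. Concentration of measures via size-biased couplings. \emph{Probab. Theory Related Fields}, 149:271--278, 2011. arXiv:0906.3886.

\bibitem{Hautus} M.~L.~J.~Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.}, 31:443--448, 1969.

\bibitem{Janson} S.~Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms}, 1:221--229, 1990.

\bibitem{Katsnelson} V.~Katsnelson. On a special case of the Herbert Stahl theorem. \emph{Integral Equations Operator Theory}, 86:113--119, 2016.

\bibitem{KM} M.~E.~Kilmer and C.~D.~Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435:641--658, 2011.

\bibitem{MJCFT} L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell, and J.~A.~Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42:906--945, 2014. arXiv:1201.6002.

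\bibitem{Mao} X.~Mao, A.~Dong, Z.~He, Y.~Mei, and C.~Chen. Data-driven analysis of T-product-based dynamical systems. arXiv:2410.20541, 2024.

\bibitem{Oliveira} R.~I.~Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.}, 15:203--212, 2010. arXiv:1004.3821.

\bibitem{Stahl} H.~Stahl. Proof of the BMV conjecture. \emph{Acta Math.}, 211:255--290, 2013.

\bibitem{Tropp12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012. arXiv:1004.4389.

\bibitem{Tropp25} J.~A.~Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.

\end{thebibliography}

\appendix

\section{Jordan blocks in the Fourier slices}\label{app:jordan}

Let $\Acal$ now be arbitrary, and write $[\widehat\Acal]_{:,:,s}=U_sJ_sU_s^{-1}$ with $J_s$ in Jordan form. The sets $\Lambda$ and $\Ical_\lambda$ keep their meaning. Let $E_{\lambda,s}$ project onto the coordinates of the $\lambda$-blocks of $J_s$, and put $N_{\lambda,s}=(J_s-\lambda I)E_{\lambda,s}$. Let $\nu_\lambda$ be the largest size of a $\lambda$-block in any slice. Following \cite{CHW}, define
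\[
K_\lambda=\bigoplus_{s\in\Ical_\lambda}\ran(E_{\lambda,s}),
\qquad
V_{\lambda,r}^{(i,k)}=\bigoplus_{s\in\Ical_\lambda}\wn^{-(s-1)(k-1)}E_{\lambda,s}(N_{\lambda,s}^*)^rU_s^*e_i .
\]

\begin{theorem}\label{thm:jordan}
Let $T\ge\sum_{\lambda\in\Lambda}\nu_\lambda$. Unique recovery holds exactly when
\[
\bigl\{V_{\lambda,r}^{(i,k)}:(i,k)\in\Omega_j,\ 0\le r<\nu_\lambda\bigr\}
\]
is a frame for $K_\lambda$ for all $j\in[p]$ and $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
Let the list $\lambda_1,\dots,\lambda_q$ contain each $\lambda\in\Lambda$ exactly $\nu_\lambda$ times. Then $q\le T$, and \eqref{eq:annihilate} holds because $\prod_r(J_s-\lambda_rI)=0$ for every $s$. The proof of (i)$\Leftrightarrow$(ii) in Section~\ref{sec:proofdet} used nothing else. So it remains to show that a frame condition fails exactly when an eigentensor vanishes on $\Omega$.

Fix $\lambda\in\Lambda$. For $b=(b_1,\dots,b_p)\in K_\lambda^p$, let $\Ycal(b)$ be the tensor whose Fourier columns are $U_sb_{j,s}$ for $s\in\Ical_\lambda$ and zero for the other $s$. The map $b\mapsto\Ycal(b)$ is linear and injective. Let $N$ act on $b$ by applying $N_{\lambda,s}$ to each $b_{j,s}$, so that $N^{\nu_\lambda}=0$. By \eqref{eq:fourier} and Fourier inversion as in \eqref{eq:entries},
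\[
(L-\lambda)\Ycal(b)=\Ycal(Nb),
\qquad
n[\Ycal(N^rb)]_{i,j,k}=\bigl\langle V_{\lambda,r}^{(i,k)},b_j\bigr\rangle .
\]
Thus the frame condition fails for $\lambda$ and some $j$ exactly when there is $b\ne0$ such that all the tensors $\Ycal(N^rb)$, $0\le r<\nu_\lambda$, vanish on $\Omega$. Given such a $b$, the last nonzero one of these tensors is an eigentensor vanishing on $\Omega$. Conversely, an eigentensor with eigenvalue $\lambda$ has the form $\Ycal(b)$ with $b\ne0$ and $Nb=0$. If it vanishes on $\Omega$, this $b$ has the stated property.
\end{proof}

\begin{remark}
The proof of {\rm(ii)}$\Leftrightarrow${\rm(iii)} in Section~\ref{sec:proofdet} is also valid with $J_s$ in place of $D_s$, where $P_{\lambda,s}$ now projects onto the coordinate subspace $\ker(J_s-\lambda I)$. Let $U_{\lambda,s}$ consist of the corresponding columns of $U_s$. With these definitions, Theorems~\ref{thm:det} and~\ref{thm:rand} hold for every $\Acal$ once $T\ge\sum_\lambda\nu_\lambda$, and $d_\lambda$ counts only geometric multiplicities. For Theorem~\ref{thm:det}, this is the tensor form of the criterion in \cite{Hautus} and \cite[Theorem~4.1]{CMPP}.
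\end{remark}

\end{document}
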